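\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\intercal}}

\title{\bf Input Matrix Characterization and Construction\\ Using Basis Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a real state transition matrix (STM) with an arbitrary spectrum, a theorem of Zhang and Zhou determines which sparsity patterns contain a real input matrix that makes the system controllable. We prove this theorem in full from one elementary fact: a vector of a basis can be replaced by any vector outside the span of the others. For necessity, a basis is moved along the edges of the input-state-mode digraph, and it traces the required disjoint paths. For sufficiency, input matrices chosen separately for the eigenvalues are made equal one entry at a time. The proof uses no determinants, zero sets of polynomials, measure theory or matching theorems, and it is constructive. It also shows that, for a feasible pattern, each free entry can be taken from any prescribed set of $q+1$ real numbers, where $q$ is the number of distinct eigenvalues with nonnegative imaginary part.
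\end{abstract}

\section{Introduction}
In a large networked system, each input can usually be connected to only a few states. This has led to many input selection problems, in which controllability must be achieved with few inputs, few actuated states or few input links. See \citet{survey} for a survey. A question common to these problems is whether a given set of links admits weights that make the system controllable.

For a single input and a state transition matrix (STM) with distinct eigenvalues, such weights exist exactly when the actuated states meet the support of every left eigenvector. \citet{Olshevsky} used this fact to show that minimizing the number of actuated states is NP-hard, and \citet{ZhouA} gave a deterministic proof of it. For a general STM and an unconstrained input matrix, the least number of inputs is the largest geometric multiplicity of an eigenvalue \citep{ZhouB}.

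\citet[Theorem~1]{ZZ} settled the question for every STM and every sparsity pattern. Their criterion, the \emph{independent-matching condition}, asks for disjoint paths in a digraph of inputs, states and modes. Besides the Popov--Belevitch--Hautus (PBH) test, their proof uses three tools. Necessity comes from the Binet--Cauchy formula. Sufficiency comes from the fact that the real zeros of a nonzero multivariate polynomial have measure zero. The passage to paths comes from the theorem relating generic rank to matchings. A second argument, which counts the roots of determinantal polynomials, is then needed to construct an input matrix deterministically. The criterion can also be approached through the rank theory of mixed matrices \citep{Murota}, which takes more preparation.

The contributions of this paper are as follows. Firstly, we replace all three tools by the exchange of a single vector in a basis. The only other ingredient is the PBH test, whose short proof is included. Secondly, our sufficiency proof is itself a deterministic construction, so the second argument is no longer needed. It also allows the free entries to be confined to prescribed sets of $q+1$ real numbers, where $q$ counts the distinct eigenvalues up to conjugation.

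The devices we use have earlier sources. The exchange step is that of Steinitz. \citet{Jaggi} construct network codes by carrying a basis along given disjoint paths, and our necessity proof uses the same invariant to find the paths. Assigning variables one at a time, with each of several matrices excluding at most one value, is the principle behind the simultaneous matrix completion of \citet{HKM}. Our sufficiency proof is an elementary form of that principle, and the bound $q+1$ corresponds to their bound on the field size. Single-entry updates also appear in \citet{Geelen} and, for distinct eigenvalues, in \citet{ZhouA}. What we add is the short proof of the criterion that these ideas make possible. No theorem from these papers is assumed.

Section~2 fixes the setting. Section~3 proves the criterion and gives the construction. Section~4 recovers the minimal number of inputs when some states cannot be actuated, and Section~5 concludes.

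\medskip
\noindent\textbf{Notations:} For an index set $\mathcal J$, we write $M_{\mathcal J}$ and $[M]_{\mathcal J}$ for the submatrices of $M$ formed by the columns and by the rows in $\mathcal J$, respectively. The transpose, without conjugation, is $M\T$, and $e_r$ is the $r$th unit vector. A sparsity pattern is a matrix $\bar M$ over $\{0,\ast\}$. Its $\ast$ positions are called free, and their number is $\|\bar M\|_0$. A realization of $\bar M$ is a real matrix of the same size that vanishes outside the free positions. Bases are regarded as lists, so a list with a repeated vector is not a basis. Disjoint paths are vertex-disjoint.

\section{Problem Formulation and Preliminaries}
We study the system
\[
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times l}.
\]
Given $A$ and a pattern $\bar B\in\{0,\ast\}^{n\times l}$, the problem is to decide whether $(A,B)$ is controllable for some realization $B$ of $\bar B$, and if so to find one.

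Let $\lambda_1,\dots,\lambda_p\in\mathbb C$ be the distinct eigenvalues of $A$, with geometric multiplicities $k_1,\dots,k_p$, and put $k_{\max}=\max_i k_i$. For each $i$, fix any left eigenbasis $X_i\in\mathbb C^{n\times k_i}$, that is, a matrix whose columns form a basis of $\{x\in\mathbb C^n: x\T A=\lambda_i x\T\}$. The matrix $A$ need not be diagonalizable.

\begin{definition}[Generic rank]
The generic rank of a pattern is the largest rank of any of its realizations.
\end{definition}

\begin{lemma}[PBH test; \citealp{Hautus}]\label{pbh}
The pair $(A,B)$ is controllable if and only if $X_i\T B$ has rank $k_i$ for every $i$.
\end{lemma}

\begin{proof}
By Kalman's rank condition, controllability means that the subspace
\[
N=\{x\in\mathbb C^n: x\T A^tB=0\ \text{ for } t=0,1,2,\dots\}
\]
is zero. Since $A\T N\subseteq N$, this subspace is nonzero exactly when it contains a left eigenvector $X_ic$, for some $i$ and some $c\ne0$. Such a vector lies in $N$ exactly when $c\T X_i\T B=0$.
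\end{proof}

\section{Characterization and Construction of Input Matrices}
We first recall the objects in which \citet{ZZ} state their criterion. Put
\[
H_i=\{h\subseteq\{1,\dots,n\}:\ \text{the columns of $X_i\T$ indexed by $h$ form a basis of }\mathbb C^{k_i}\}.
\]
The \emph{input-state-mode (ISM) digraph} $\mathcal G(A,\bar B)$ has three layers of vertices: the inputs $\mathcal U=\{u_1,\dots,u_l\}$, the states $\mathcal V_s=\{1,\dots,n\}$, and the modes $m_i=\{m_{i1},\dots,m_{ik_i}\}$, $1\le i\le p$. Its edges are
\[
u_j\to s\quad\text{if }\bar B_{sj}=\ast,\qquad\qquad
s\to m_{ir}\quad\text{if }(X_i\T)_{rs}\ne0 .
\]
A $\mathcal U-\mathcal V_s-m_i$ path is a path $u_j\to s\to m_{ir}$.

\begin{theorem}[\citealp{ZZ}]\label{main}
For any $A\in\mathbb R^{n\times n}$ and $\bar B\in\{0,\ast\}^{n\times l}$, the following are equivalent:
\begin{itemize}
\item[(a)] $(A,B)$ is controllable for some realization $B$ of $\bar B$;
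\item[(b)] for every $i$, some $k_i\times k_i$ submatrix of $\bar B$ has generic rank $k_i$ and has its set of row indices in $H_i$;
\item[(c)] for every $i$, the digraph $\mathcal G(A,\bar B)$ contains $k_i$ disjoint $\mathcal U-\mathcal V_s-m_i$ paths whose state vertices form a member of $H_i$.
\end{itemize}
\end{theorem}

The proof uses two forms of basis exchange.

\begin{lemma}[Basis exchange]\label{exchange}
Let $v$ be one vector of a basis of $\mathbb C^k$. Say that $z$ can replace $v$ if putting $z$ in its place gives a basis again.
\begin{itemize}
\item[(i)] If $v$ is a linear combination of some vectors, then one of them can replace $v$.
\item[(ii)] For any $y\in\mathbb C^k$, the vector $v+\tau y$ can replace $v$ for all scalars $\tau$ but at most one.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W$ be the span of the other $k-1$ basis vectors. Then $v\notin W$, and $z$ can replace $v$ exactly when $z\notin W$. If all the vectors in (i) lay in $W$, so would $v$. If $v+\tau y$ lay in $W$ for two values of $\tau$, so would $y$, and hence $v$.
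\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{main}}]
(a) $\Rightarrow$ (c): Let $B$ be as in (a), and fix $i$. Label the input $u_j$ by column $j$ of $X_i\T B$, the state $s$ by column $s$ of $X_i\T$, and the mode $m_{ir}$ by $e_r\in\mathbb C^{k_i}$. These labels $v(\cdot)$ satisfy
\[
v(u_j)=\sum_{s:\ u_j\to s}B_{sj}\,v(s),\qquad
v(s)=\sum_{r:\ s\to m_{ir}}(X_i\T)_{rs}\,v(m_{ir}).
\]
By Lemma~\ref{pbh}, we can place $k_i$ tokens on inputs whose labels form a basis. By the displayed identities and Lemma~\ref{exchange}(i), any token on an input or a state can be advanced along an edge so that the labels under the tokens still form a basis. Advance the tokens one by one to $\mathcal V_s$, and then one by one to $m_i$. In each of the three layers, the labels of the visited vertices form a basis. Hence the tokens trace disjoint paths, and the visited states form a member of $H_i$.

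\smallskip
(c) $\Rightarrow$ (b): The first edges of the paths mark $k_i$ free positions of $\bar B$ in distinct rows and distinct columns, and these rows form a member of $H_i$. The submatrix on these rows and columns has a permutation matrix as a realization, so its generic rank is $k_i$.

\smallskip
(b) $\Rightarrow$ (a): For each $i$, let $h_i$ and $\phi_i$ be the row and column sets of the submatrix in (b). Take an invertible realization of that submatrix, and pad it with zeros to a realization $B^{(i)}$ of $\bar B$. Then
\begin{equation}\label{inv}
X_i\T B^{(i)}_{\phi_i}\ \text{ is invertible}
\end{equation}
for each $i$, since it is the product of the invertible matrices $(X_i\T)_{h_i}$ and $[B^{(i)}_{\phi_i}]_{h_i}$.

We now make $B^{(1)},\dots,B^{(p)}$ equal while keeping \eqref{inv}. Take a free position $(s,j)$. Adding $\tau$ to this entry of $B^{(i)}$ adds $\tau X_i\T e_s$ to column $j$ of $X_i\T B^{(i)}$ and changes no other column. So, by Lemma~\ref{exchange}(ii), at most one value of this entry of $B^{(i)}$ violates \eqref{inv}, and none does if $j\notin\phi_i$. Choose a real number different from these at most $p$ values, and write it at position $(s,j)$ of all $p$ matrices. Do this for each free position in turn. At the end the $p$ matrices are one and the same realization $B$, and $(A,B)$ is controllable by \eqref{inv} and Lemma~\ref{pbh}.
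\end{proof}

\begin{remark}[Genericity]
\citet{ZZ} also note that almost every realization of a feasible pattern gives controllability. This too follows from the last step. Draw the values independently from the standard normal distribution. At each position, the finitely many excluded values depend only on the earlier draws, so they are avoided with probability one.
\end{remark}

The proof of (b) $\Rightarrow$ (a) is already a procedure, which we record as Algorithm~\ref{alg}. It is enough to treat one eigenvalue from each conjugate pair. We therefore number the eigenvalues so that $\lambda_1,\dots,\lambda_q$ are those with nonnegative imaginary part.

\begin{algorithm}[ht]
\caption{Construction of an input matrix with a prescribed pattern and prescribed value sets}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_1,\dots,X_q$; a pattern $\bar B$ satisfying the conditions of Theorem~\ref{main}; a set $L_{sj}$ of $q+1$ real numbers for each free position $(s,j)$
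\ENSURE A realization $B$ of $\bar B$ with $(A,B)$ controllable
\STATE For each $i\le q$, find $k_i$ free positions in distinct columns whose rows form a member of $H_i$. Let $\phi_i$ be their set of columns, and let $B^{(i)}$ have ones at these positions and zeros elsewhere.
\FOR{each free position $(s,j)$}
\STATE Write at position $(s,j)$ of $B^{(1)},\dots,B^{(q)}$ the least element of $L_{sj}$ that keeps \eqref{inv} for all $i\le q$.
\ENDFOR
\RETURN $B=B^{(1)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{construction}
Suppose that $A$ and $\bar B$ satisfy the conditions of Theorem~\ref{main}, and that each free position $(s,j)$ is assigned a set $L_{sj}$ of $q+1$ real numbers. Then Algorithm~\ref{alg} returns a realization $B$ such that $(A,B)$ is controllable and $B_{sj}\in L_{sj}$ at every free position. Given the eigenbases, it takes polynomially many exact arithmetic operations and comparisons.
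\end{theorem}

\begin{proof}
The positions in Step~1 exist by (c), and the resulting matrices satisfy \eqref{inv}. As in the proof of (b) $\Rightarrow$ (a), each $i\le q$ excludes at most one value in Step~3, so an element of $L_{sj}$ remains. Hence $X_i\T B$ has rank $k_i$ for $i\le q$. The conjugate of $X_i$ is a left eigenbasis for the conjugate of $\lambda_i$, and $B$ is real. So the rank condition of Lemma~\ref{pbh} holds for the other eigenvalues as well.

The loop makes at most $q(q+1)\|\bar B\|_0$ invertibility tests, each of order at most $n$. For the cost of Step~1 we use matroid intersection, as \citet{ZZ} do: given two families of vectors indexed by one finite set, a largest index set on which both are linearly independent can be found with polynomially many operations \citep{Lawler}. Apply this to the families $X_i\T e_s$ and $e_j$, both indexed by the free positions $(s,j)$. Their common independent sets of size $k_i$ are exactly the sets sought in Step~1.
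\end{proof}

\begin{remark}
Matroid intersection enters only in the cost of Step~1 and plays no part in Theorem~\ref{main}. Taking $L_{sj}=\{1,\dots,q+1\}$ gives an integer input matrix that is nonzero at every free position. Thus Theorem~\ref{main} also holds if the free entries in (a) must be nonzero. For comparison, the procedure of \citet{ZZ} selects increments from a set of $1+\sum_{i=1}^p k_i$ numbers, and its entries are sums of such increments.
\end{remark}

\begin{example}
Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\bar B=[\ast,\ast]\T$, so that $q=2$, $X_1=[1,1]\T$ and $X_2=[1,-1]\T$. Start from $B^{(1)}=[1,0]\T$ and $B^{(2)}=[0,1]\T$, with both value sets equal to $\{1,2,3\}$. At the first position the excluded values are $0$ and $1$, so the algorithm writes $2$. At the second they are $-2$ and $2$, so it writes $1$ and returns $B=[2,1]\T$. If both value sets are $\{1,-1\}$, every choice gives $X_1\T B=0$ or $X_2\T B=0$. Hence $q+1$ cannot in general be replaced by $q$ in Theorem~\ref{construction}.
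\end{example}

\section{Minimal Number of Inputs with Forbidden States}
Suppose that only the states in a set $\mathcal X_a\subseteq\{1,\dots,n\}$ can be actuated. Call a real input matrix \emph{admissible} if its rows outside $\mathcal X_a$ are zero. The result of \citet[Theorem~3]{ZZ} for this setting follows by applying Theorem~\ref{main} to the fullest admissible pattern.

\begin{theorem}
There is an admissible $B\in\mathbb R^{n\times l}$ with $(A,B)$ controllable if and only if $l\ge k_{\max}$ and every $H_i$ has a member contained in $\mathcal X_a$. In particular, if some admissible matrix gives controllability, then the minimal number of inputs is $k_{\max}$.
\end{theorem}

\begin{proof}
The admissible $n\times l$ matrices are the realizations of the pattern that is free in the rows of $\mathcal X_a$ and zero elsewhere. A square submatrix of this pattern has full generic rank exactly when all its rows lie in $\mathcal X_a$. So condition (b) says that, for every $i$, we have $l\ge k_i$ and some member of $H_i$ lies in $\mathcal X_a$.
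\end{proof}

\section{Conclusions}
The independent-matching criterion follows from the PBH test and the exchange of one vector in a basis. Exchanges along the edges of the ISM digraph give the disjoint paths. Exchanges caused by changing one entry give the input matrix, with free entries from any prescribed sets of $q+1$ real numbers. We have not determined whether smaller value sets suffice when $q\ge3$.

\end{document}
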